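# Failure of a Low-complexity Quasi-Newton Method for Impulse Noise Removal with the Potential $|t|^\alpha$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The second phase of the two-phase method for impulse noise removal minimizes a convex functional $\mathcal F$ built from an edge-preserving potential. Cai, Chan and Di Fiore proved that the quasi-Newton method NSLQN converges on $\mathcal F$ for four standard potentials. Their theorem leaves out a fifth, $|t|^\alpha$ with $1<\alpha<2$. We show that for this potential the diagonal NSLQN method can converge to a point that is not the minimizer. For every $1<\alpha<4/3$ this happens on a 3-by-3 image, for a suitable initial guess, initial matrix and sequence of strong Wolfe steps. For $1<\alpha<2/\sqrt3$, a range containing the value $1.15$ used in practice, it happens with exact line searches, a suitable initial guess, and a large multiple of the identity as initial matrix. Conversely, for $\alpha>4/3$ the method converges on every image with an uncorrupted pixel, provided that the eigenvalues of its matrices are kept above a positive floor. The first counterexample survives any such floor, so $4/3$ is the threshold for the floored method.

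**Keywords:** Impulse Noise, Quasi-Newton Method, Hölder Continuous Gradient, Counterexample.

**AMS subject classification:** 65K10, 68U10, 90C53.

## 1 Introduction

Impulse noise destroys some pixels of an image and leaves the others intact. The two-phase method of Chan, Ho and Nikolova [6] first locates the damaged pixels and then recomputes them variationally. When the data-fitting term is omitted, as proposed in [5], the second phase minimizes a sum $\mathcal F$ of potentials of differences between neighboring pixels.

Cai, Chan and Di Fiore [4] applied to $\mathcal F$ the non-secant LQN method (NSLQN) of [2, 9]. This method projects each BFGS matrix onto a matrix algebra. The experiments in [4] use the diagonal algebra, which gives an update that goes back to Gilbert and Lemaréchal [10]. Theorem 4 of [4] proves convergence for potentials with a Lipschitz derivative. Of the five potentials listed there, only $|t|^\alpha$ is excluded, and it is the potential used in [6], with $\alpha=1.15$.

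Is this exclusion a limitation of the proof or of the method? For $1<\alpha<2$ the functional is strictly convex and continuously differentiable, and steepest descent with Wolfe steps minimizes it. One might therefore expect the Lipschitz condition to be removable.

The convergence theory in [9] descends from that of Powell [14] and of Byrd and Nocedal [3] for BFGS. Guo and Lewis [11] extended Powell's theorem to certain functions that are nonsmooth at their minimizers, and noted that it was unclear how far smoothness could be weakened in general. The examples of failure known to us are of other kinds. Dai [7] and Mascarenhas [13] use nonconvex functions. Asl and Overton [1] show that scaled memoryless BFGS can stall at a kink of a nondifferentiable convex function, and Xie [15] gives nonsmooth convex counterexamples for full BFGS. Liu et al. [12] obtain failure of the DFP update on a convex function fitted to a prescribed trajectory. We know of no earlier counterexample for NSLQN on a differentiable convex function.

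In this paper we show that the limitation belongs to the method, and that it appears on $\mathcal F$ itself. With suitable initial data, the diagonal method fails for suitable strong Wolfe steps when $\alpha<4/3$, and for exact line searches when $\alpha<2/\sqrt3$. On a closely related function of three variables, the second failure occurs for an open set of initial guesses. We also prove convergence for $\alpha>4/3$ when the eigenvalues of the matrices stay away from zero. We do not settle $\alpha=4/3$, nor $4/3<\alpha<2$ without this proviso.

The mechanism is as follows. A pixel, the *hub*, has a gradient entry near 1. Two neighbors, the *leaves*, have almost the same gray level as the hub. When a leaf crosses the level of the hub, the large curvature of their common edge is added to both diagonal entries. The leaves take turns to cross, and each lowers its own entry in between. The entry of the hub grows so fast that the hub travels only a short total distance.

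Section 2 describes the functional and the method. Section 3 analyzes one step on three small problems. The counterexamples are in Section 4, and the convergence theorem is in Section 5. Section 6 concludes.

## 2 The Functional and the Method

Throughout, $1<\alpha<2$ and
$$\nu=\alpha-1,\qquad \gamma=2-\alpha=1-\nu,\qquad \phi(t)=|t|^\alpha/\alpha .$$
Let $\mathcal N$ be the set of noisy pixels, and assume that at least one pixel is uncorrupted. With the Neumann boundary conditions used in [4], the functional (9) of that paper is
$$\mathcal F(\mathbf u)=2\sum_{\{P,Q\}}|u_P-u_Q|^\alpha ,\qquad \mathbf u\in\mathbb R^{|\mathcal N|}. \tag{1}$$
The sum runs over pairs of horizontally or vertically adjacent pixels with at least one member in $\mathcal N$. Outside $\mathcal N$, $u_Q$ is the observed gray level. The functional is strictly convex and coercive, and its gradient is Hölder continuous with exponent $\nu$.

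Fix an orthogonal matrix $U$. Let $\mathcal P$ be the Frobenius projection onto the matrices diagonalized by $U$. It preserves the trace and positive definiteness.

**Algorithm 1** (NSLQN for minimizing $f$)

1. Choose $\mathbf u_0$ and a positive definite $H_0$.
2. For $k=0,1,\dots$, while $\mathbf g_k=\nabla f(\mathbf u_k)\neq0$:

   (a) Set $B_k=\mathcal P(H_k)$.

   (b) Set $\mathbf s_k=-\lambda_kB_k^{-1}\mathbf g_k$ and $\mathbf u_{k+1}=\mathbf u_k+\mathbf s_k$, with $\lambda_k>0$ given by a line search.

   (c) With $\mathbf y_k=\mathbf g_{k+1}-\mathbf g_k$, set
   $$H_{k+1}=B_k+\frac{\mathbf y_k\mathbf y_k^T}{\mathbf y_k^T\mathbf s_k}-\frac{B_k\mathbf s_k\mathbf s_k^TB_k}{\mathbf s_k^TB_k\mathbf s_k}.$$

The line search in [4] is that of [8]. For fixed $0<c_1<1/2$ and $c_1<c_2<1$ it enforces the Wolfe conditions
$$f(\mathbf u_{k+1})\le f(\mathbf u_k)+c_1\mathbf g_k^T\mathbf s_k,\qquad \mathbf g_{k+1}^T\mathbf s_k\ge c_2\mathbf g_k^T\mathbf s_k. \tag{2}$$
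A step is *strong Wolfe* if also $|\mathbf g_{k+1}^T\mathbf s_k|\le c_2|\mathbf g_k^T\mathbf s_k|$. It is *exact* if it minimizes $f$ along the ray. The *floored* method raises every eigenvalue of $B_k$ that is below a fixed $\beta>0$ to $\beta$, immediately after Step 2(a).

In Sections 3 and 4 we take $U=I$. We write $B_k=\operatorname{diag}(z_i)$, drop the index $k$, and mark the next iterate by $+$. The update becomes
$$z_i^+=(1-w_i)z_i+\frac{y_i^2}{\mathbf y^T\mathbf s},\qquad w_i=\frac{g_i^2/z_i}{\sum_j g_j^2/z_j}. \tag{3}$$
We call $y_i^2/\mathbf y^T\mathbf s$ the *gain* of pixel $i$.

Multiplying $f$ and $H_0$ by the same constant does not change the iterates, so we work with $f=\mathcal F/(2\alpha)$. Multiplying all gray levels by $R$ and $H_0$ by $R^{-\gamma}$ multiplies the iterates by $R$. Hence a run with $H_0=bI$ gives a run with $H_0=I$ on a rescaled image.

## 3 Properties of a Single Step

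### 3.1 Three Small Problems

Gray levels are measured from a point inside the dynamic range. In the following images, boxed pixels are uncorrupted and $a=2^{-1/\nu}$:
$$\text{Ring: }\ \begin{pmatrix} v+t& v& v+p\\ v&\boxed{-1}&v\\ v+p&v&v+t\end{pmatrix},\qquad
\text{Row: }\ \begin{pmatrix}\boxed{2}&\boxed{-a}&\boxed{2}\\ v+t&v&v+p\\ \boxed{-2}&\boxed{-a}&\boxed{-2}\end{pmatrix}.$$
The Ring has eight unknowns. We take its initial guess and diagonal to be invariant under the two diagonal reflections, and Algorithm 1 preserves this symmetry. The third problem, the *Star*, is
$$f(u_1,u_2,u_3)=\phi(u_2+1)+\phi(u_1-u_2)+\phi(u_3-u_2),$$
for which we write $\mathbf u=(v+t,v,v+p)$.

In all three cases,
$$f=m\big[\Phi(v)+\phi(t)+\Psi(v+t)+\phi(p)+\Psi(v+p)\big], \tag{4}$$
where $m$ pixels have the value $v$, and $m'$ pixels have each of the values $v+t$ and $v+p$:

| | $m$ | $m'$ | $\Phi(v)$ | $\Psi(v)$ |
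|---|---|---|---|---|
| Ring | 4 | 2 | $\phi(v+1)$ | $0$ |
| Row | 1 | 1 | $2\phi(v+a)$ | $\phi(v-2)+\phi(v+2)$ |
| Star | 1 | 1 | $\phi(v+1)$ | $0$ |

The functions $\Phi$ and $\Psi$ are convex and smooth near 0, with $\Phi'(0)=1$ and $\Psi'(0)=0$.

The indices $0,1,2$ refer to a hub pixel (value $v$), an *active* leaf (value $v+t$) and a *passive* leaf (value $v+p$). We may exchange the names of the leaves at any time. The gradient entries are
$$g_0=\Phi'(v)-\phi'(t)-\phi'(p),\qquad g_1=\tfrac m{m'}\big(\phi'(t)+\Psi'(v+t)\big),\qquad g_2=\tfrac m{m'}\big(\phi'(p)+\Psi'(v+p)\big),$$
and $mw_0+m'w_1+m'w_2=1$. A point with $t=p=0$ and $v$ near 0 has $g_0$ near 1, so it is not the minimizer.

### 3.2 Relaxations and Throws

For $t\ne0$, put
$$\chi=\frac{m'z_1}{m\,z_0|t|^\nu}.$$
The two lemmas below concern any sequence of states for which
$$v,\,t,\,p,\,\chi=o(1),\qquad z_0=O(z_2),\qquad \Psi'(v)=o\big(\min\{\chi,|t|^\nu\}\big). \tag{5}$$
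The last condition is automatic for the Ring and the Star. We write $A\asymp B$ if $A/B$ lies between two positive constants.

**Lemma 1** *Assume (5). Along the search ray, $t$ moves towards and then past 0. Parametrize the ray by $\ell=|t^+-t|$, and let $F(\ell)$ be the value of $f/m$. Uniformly for $\ell=o(1)$:*

*(a) $v^+-v=-(1+o(1))\chi\ell$ and $p^+-p=(1+o(1))\chi\ell$.*

*(b) $F'(\ell)=(1+o(1))\,\phi'(\ell-|t|)-(1+o(1))\,\chi$.*

*(c) $w_0\asymp w_1\chi/|t|^\nu$ and $w_2=o(w_0)$.*

*(d) If $\ell\ge|t|$, the gains of the hub and of the active leaf are $\asymp\ell^{-\gamma}$. The gain of the passive leaf is $O(\ell^{-\gamma})$, and it is also $O(p^{-\gamma})$ if $p>0$.*

*The constants in (c) and (d) depend only on $\alpha$.*

*Proof:* By (5),
$$g_0=1+o(1),\qquad g_1=(1+o(1))\tfrac m{m'}\phi'(t),\qquad g_2=o(1).$$
Pixel $i$ moves by $-\lambda g_i/z_i$. So the hub moves $(1+o(1))\chi$ times as far as the active leaf, and the passive leaf moves by a vanishing fraction of the hub's displacement. This gives (a). The definition of $w_i$ gives (c).

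Now differentiate (4) along the ray. The term $\phi(t)$ contributes $\phi'(\ell-|t|)$, and $\Phi(v)$ contributes $-(1+o(1))\chi$. The two terms containing $p$ contribute $o(\chi)$. The contribution of $\Psi(v+t)$ is
$$O\big(|\Psi'(v)|+\chi\ell+\big|\ell-|t|\big|\big)=o(\chi)+o\big(\big|\ell-|t|\big|^\nu\big).$$
This proves (b).

For (d), let $\Delta$ denote the change over the step. Since $\ell\ge|t|$,
$$|\Delta\phi'(t)|=|t|^\nu+(\ell-|t|)^\nu\asymp\ell^\nu .$$
Also $|\Delta\phi'(p)|\le2|\Delta p|^\nu=o(\ell^\nu)$, and the changes of $\Phi'$ and $\Psi'$ are $O(\ell)$. Therefore $|y_0|\asymp|y_1|\asymp\ell^\nu$ and $y_2=o(\ell^\nu)$.

The product $\mathbf y^T\mathbf s/m$ is a sum of five nonnegative terms, one for each term of (4). The term $\Delta\phi'(t)\Delta t$ is $\asymp\ell^{1+\nu}$ and the others are $o(\ell^{1+\nu})$. This gives the bounds involving $\ell^{-\gamma}$.

If $p>0$, then $\Delta p>0$ and concavity gives $\Delta\phi'(p)\le p^{-\gamma}\Delta p$. Together with the Lipschitz continuity of $\Psi'$ near 0, this yields $y_2^2=O(p^{-\gamma}\,\mathbf y^T\mathbf s)$. $\square$

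We call $\chi\ell$ the *shift* of the step. The step is a *relaxation* if $\chi=o(|t|^\nu)$, and a *throw* if $|t|^\nu=o(\chi)$.

**Lemma 2** *There is $\theta\in(0,1)$, depending only on $\alpha$ and $c_2$, such that the following statements eventually hold under (5).*

*(a) Every relaxation with $|t|\le\ell\le(1+\theta)|t|$ is strong Wolfe.*

*(b) The throw with $\ell^\nu=(1-c_1)\chi$ is strong Wolfe.*

*(c) The exact step has $\ell=|t|+(1+o(1))\chi^{1/\nu}$. If it is a relaxation or a throw, and $c_1<1-1/\alpha$, it is strong Wolfe.*

*Proof:* Put $D=(F(0)-F(\ell))/(\ell|F'(0)|)$ and $E=|F'(\ell)/F'(0)|$. We need $D\ge c_1$ and $E\le c_2$.

In case (a), Lemma 1(b) and its integral give
$$D\ge\frac{1-\theta^\alpha}{\alpha(1+\theta)}-o(1),\qquad E\le\theta^\nu+o(1).$$
Since $1/\alpha>1/2>c_1$, a small $\theta$ suffices.

For a throw with $\ell^\nu=(x+o(1))\chi$ and fixed $0<x\le1$, we get $D=1-x/\alpha+o(1)$ and $E=1-x+o(1)$. Taking $x=1-c_1$ proves (b).

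The formula in (c) locates the zero of $F'$, and $F$ is strictly convex. An exact relaxation is covered by (a), and an exact throw is the case $x=1$. $\square$

## 4 Failure of the Method

### 4.1 Strong Wolfe Steps

**Theorem 1** *Let $1<\alpha<4/3$, let $c_1,c_2$ be as in (2), and let $\beta>0$. For the Ring image there are an initial guess, a diagonal $H_0$ and strong Wolfe steps for which Algorithm 1 with $U=I$ converges to a point that is not the minimizer of $\mathcal F$. All diagonal entries of all $B_k$ exceed $\beta$.*

*Proof:* Since $\nu<1/3$, we have $2\nu<\gamma$. Choose $\Theta>1$ and $\eta>0$ with
$$\eta<1-1/\Theta,\qquad \eta<1-2\nu\Theta/\gamma. \tag{6}$$
Choose $K\ge1$ so that the first two gains in Lemma 1(d) lie between $\ell^{-\gamma}/K$ and $K\ell^{-\gamma}/2$. Say that a state has *order $T$* if
$$\frac TK\le z_0,z_2\le KT,\qquad z_1\le2KT^{1/\Theta},\qquad (\log T)^{-3}\le|t|\le(\log T)^{-1},\qquad p=0. \tag{7}$$
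We shall pass from order $T$ to order $T^\Theta$, for large $T$ and small $v$. Below, $L$ stands for a fixed power of $\log T$, not always the same.

*Lowering the entry of the active leaf.* Put $\sigma=(\log T)^{-2}$ and $J=\lceil\eta\log_2T\rceil$. Fix an integer $M$ with $(2/3)^M\le2^{-1/\eta}$. We perform $J$ rounds, each consisting of

1. $M$ relaxations with $t^+=-\theta t$;
2. one relaxation past 0, ending at $|t^+|^\nu=(z_1+|t|^{-\gamma})/(z_0\sigma^\nu)$;
3. one throw as in Lemma 2(b).

We check by induction on the steps that they are admissible, and that
$$T^{1-\eta}\le z_0\le2K^2z_2,\qquad z_0,z_2\le KT+L,\qquad z_1\le LT^{1/\Theta},\qquad 0\le p=O\big((\log T)^{1-2\alpha}\big). \tag{8}$$

Every relaxation starts with $1/L\le|t|=o(1)$. In the first round this follows from (7). In later rounds it follows because the preceding throw ends with $|t|\asymp\sigma$, as shown next.

By (6) and (8), there is a fixed $\epsilon>0$ such that $\chi/|t|^\nu\le T^{-\epsilon}$ in every relaxation, and $|t^+|^\nu\le T^{-\epsilon}$ in item 2. So Lemma 2(a) applies. In these steps $w_0$ and the shift are $O(T^{-\epsilon})$, and $1/3\le w_1\le1/2$.

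Item 2 gives $z_1^+\asymp z_1+|t|^{-\gamma}$ and $z_0^+\asymp z_0$. Hence $\chi^+\asymp\sigma^\nu$, which is much larger than $|t^+|^\nu$. The throw is therefore admissible. It ends with $|t|\asymp\sigma$, its shift is $\asymp\sigma^\alpha$, and it has $w_0\le1/4$.

There are $O(\log T)$ steps and every gain is at most $L$. This gives the upper bounds on the $z_i$ in terms of $T$. By (3),
$$z_0\ge(1-o(1))(3/4)^J\,T/K\ge T^{1-\eta}.$$
Since $w_2\le w_0$, each step multiplies $z_0/z_2$ by at most $1+LT^{\eta-1}$. Thus $z_0/z_2\le2K^2$. Adding the shifts gives the bound on $p$, and the induction is complete.

Each round replaces $z_1$ by at most $2^{-1/\eta}z_1+L$. After $J$ rounds, therefore,
$$z_1\le L,\qquad |t|\asymp\sigma,\qquad p\asymp J\sigma^\alpha\asymp(\log T)^{1-2\alpha}.$$

*Raising the entry of the hub.* Make one more relaxation, ending at $|t|=T^{-\Theta/\gamma}$. As above, it preserves (8) and $z_1\le L$. Now
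$$\chi/|t|^\nu\le L\,T^{\eta-1+2\nu\Theta/\gamma}=o(1)$$
by (6). So the step with $t^+=0$ is a strong Wolfe relaxation. It has $\ell^{-\gamma}=T^\Theta$, and hence
$$T^\Theta/K\le z_0^+,z_1^+\le KT^\Theta .$$
The gain of the passive leaf is $O(p^{-\gamma})\le L$, so $z_2^+\le2KT$. The last two shifts are negligible compared with $p$. Since $1<2\alpha-1<3$, exchanging the leaves gives a state of order $T^\Theta$.

*Conclusion.* Start from $v=0$ and a state of order $T_0$ with $z_1=T_0^{1/\Theta}$. Repeat the construction with $T_j=T_0^{\Theta^j}$. The total decrease of $v$ is
$$O\Big(\sum_j(\log T_j)^{1-2\alpha}\Big),$$
which tends to 0 as $T_0\to\infty$. For large $T_0$, therefore, $v$ remains small and the construction continues forever. Moreover $t,p\to0$, and $v$ converges to a number near 0. The minimizer is the constant image $-1$.

Finally, $z_0$ and $z_2$ are bounded below by (8), and after each step $z_1$ is at least its gain. Since $\ell=O(1/\log T_0)$ in every step, all entries exceed $\beta$ when $T_0$ is large. $\square$

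### 4.2 Exact Line Searches

In Theorem 1 the steps are chosen to cause failure. We now remove that freedom. The growth of the diagonal will be governed by the cubic
$$Q(x)=x^3-\gamma x^2-2\gamma x+\gamma .$$

**Lemma 3** *Let $1<\alpha<2/\sqrt3$. Then $Q$ has a root $\Theta\in(3/2,2)$ and two distinct roots in $(-3/2,3/2)$. The number $\rho=(\Theta-1)/(\Theta-\gamma)$ satisfies*
$$0<\rho<1,\qquad \Theta-1>2\nu\rho,\qquad \Theta\rho>1,\qquad 1-\rho<\nu\Theta/\gamma<1/2, \tag{9}$$
$$\Theta-2+(1-3\nu)\rho>0. \tag{10}$$

*Proof:* Here $\nu<0.16$ and $\gamma>0.84$. The signs of $Q$ at $-3/2,\,0,\,3/2,\,2$ are $-,+,-,+$, which locates the roots.

The first two statements in (9) and the bound $\nu\Theta/\gamma<1/2$ are immediate. The inequality $\Theta\rho>1$ is equivalent to $(\Theta-1)^2>\nu$, which holds. Next, $1-\rho=\nu/(\Theta-\gamma)$ and
$$\Theta^2(\Theta-\gamma)=\gamma(2\Theta-1)>\gamma\Theta,$$
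so $1-\rho<\nu\Theta/\gamma$.

Multiplied by $\Theta-\gamma$, the left side of (10) equals
$$\Theta^2-\alpha(2\Theta-1)=\Theta^2\big(1-\alpha(\Theta-\gamma)/\gamma\big).$$
Thus (10) says that $\Theta<x_0:=\gamma(1+1/\alpha)$. This holds because $x_0>3/2$ and
$$Q(x_0)=\gamma\alpha^{-3}(4-3\alpha^2)(1+\alpha-\alpha^2)>0. \qquad\square$$

**Theorem 2** *Let $1<\alpha<2/\sqrt3$. Run Algorithm 1 with $U=I$, exact line searches and $H_0=bI$, where $b$ is sufficiently large.*

*(a) For the Row image there is an initial guess from which the iterates converge to $\mathbf 0$, which is not the minimizer of $\mathcal F$.*

*(b) For the Star there is a nonempty open set of initial guesses from which the iterates converge to a point that is not the minimizer.*

*If $c_1<1-1/\alpha$, all steps of these runs are strong Wolfe.*

*Proof:* Here $m=m'=1$, and we take $\Theta$ and $\rho$ from Lemma 3. For a state with $p>0$, put
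$$X=\log z_0,\qquad Y=\frac\gamma\nu\log\frac1\chi,\qquad S=\log\frac1p .$$
Say that the state has *order $\Lambda$* if
$$(X,Y,S)=\Lambda\big((1,\Theta,\rho)+o(1)\big),\qquad z_2\asymp z_0,\qquad e^{-\Lambda}=o(|t|^\nu),\qquad |t|^\nu=o(\chi),\qquad v=o(1). \tag{11}$$
For the Row we also require
$$|v|\le e^{-\Lambda}. \tag{12}$$
Asymptotic notation refers to $b\to\infty$ and is uniform in $\Lambda\ge\log b$.

*Two steps from a state of order $\Lambda$.* Conditions (11) and (12) imply (5), and the first step is a throw. By Lemma 2(c), it has $\ell\asymp e^{-Y/\gamma}$. By Lemma 1, it produces
$$z_0\asymp z_1\asymp e^Y,\qquad |t|\asymp e^{-Y/\gamma}.$$
It leaves $z_2\asymp e^X$, because $w_2=o(1)$ and $p^{-\gamma}=e^{\gamma S}=o(e^X)$. Its shift is $O(e^{-\alpha Y/\gamma})$, which is both $o(p)$ and $o(e^{-\Lambda})$.

Exchange the leaves, keeping the values of $X,Y,S$. Now
$$z_0\asymp z_2\asymp e^Y,\qquad z_1\asymp e^X,\qquad t\asymp e^{-S},\qquad |p|\asymp e^{-Y/\gamma},\qquad \chi\asymp e^{X-Y+\nu S}.$$
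By (9), $\chi=o(t^\nu)$. Since $\Theta<2$, we also have $e^{-\Lambda}=o(\chi)$. Thus (5) holds and the second step is a relaxation. It has
$$\ell\asymp e^{-S},\qquad |t^+|^\nu\asymp\chi,\qquad 1-w_1=w_0+w_2\asymp e^{X-Y+2\nu S}.$$
Consequently $z_0^+\asymp z_2^+\asymp e^Y$, and by (10),
$$z_1^+\asymp e^{2X-Y+2\nu S}+e^{\gamma S}\asymp e^{\gamma S}.$$

The shift of this step is $\asymp e^{X-Y-\gamma S}=e^{-\Lambda(\Theta\rho+o(1))}$. Since $1<\Theta\rho<\Theta/\gamma$, it is $o(e^{-\Lambda})$ but much larger than $|p|$. Hence
$$p^+\asymp e^{X-Y-\gamma S},\qquad \chi^+\asymp e^{-X+(1-2\nu)S},\qquad |t^+|^\nu/\chi^+\asymp e^{2X-Y-(1-3\nu)S}.$$
The last quantity is $o(1)$ by (10). Also $e^{-\Theta\Lambda}=o(|t^+|^\nu)$.

*Iteration.* We have shown that two steps replace $(X,Y,S)^T$ by $A(X,Y,S)^T+O(1)$, where
$$A=\begin{pmatrix}0&1&0\\ \gamma/\nu&0&-(1-2\nu)\gamma/\nu\\ -1&1&\gamma\end{pmatrix}.$$
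The $O(1)$ is uniform over the cycles, since each throw restores $z_2\asymp z_0$ with the constants of Lemma 1(d).

The characteristic polynomial of $A$ is $Q$, and $(1,\Theta,\rho)^T$ is an eigenvector for $\Theta$. Lemma 3 gives $\|A^j\|=O(\Theta^j)$. Suppose that a state of order $\Lambda_0=\log b$ satisfies
$$(X,Y,S)=\Lambda_0(1,\Theta,\rho)+O(1). \tag{13}$$
After $j$ cycles this vector is $\Theta^j\big(\Lambda_0(1,\Theta,\rho)+O(1)\big)$. By induction, (11) holds with $\Lambda_j=\Theta^j\Lambda_0$, as long as (12) holds for the Row. During cycle $j$, the value $v$ changes by $o(e^{-\Lambda_j})$.

*The initial step.* Put $\varepsilon=b^{\nu\Theta/\gamma-1}$ and $\sigma=b^{-\rho}$. By (9), $\sigma<\varepsilon$ and $b\varepsilon^2=o(1)$. For an initial value $|v|\le\sqrt\varepsilon$, define the initial $p$ and $t$ by
$$g_2=\varepsilon-\sigma,\qquad g_0=\varepsilon .$$
These equations determine first $p$ and then $t$, continuously in $v$. They give
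$$|p|=O(\varepsilon^{1/(2\nu)})=O(b^{-3/2})=o(\sigma),\qquad t\to1,\qquad g_1\to1+\Psi'(1)>0 .$$

The first step is $\mathbf s=-\tau\mathbf g$ for some $\tau>0$. The exact minimizer depends continuously on the point and the direction, because $f$ is strictly convex and coercive. In the limit $b\to\infty$, the step minimizes $\phi(t)+\Psi(t)$ starting from $t=1$. Hence $t^+\to0$ and $\tau\asymp1$. Moreover,
$$v^+=v-\tau\varepsilon,\qquad p^+=p+\tau\sigma\asymp\sigma .$$

We have $g_0^+\to1$, $g_2^+\to0$ and $|g_2|\le\varepsilon$. The relation $\mathbf g^{+T}\mathbf g=0$ therefore gives $|g_1^+|\asymp\varepsilon$. It follows that $|t^+|^\nu\asymp\varepsilon$, provided for the Row that $|v^+|\le1/b$.

Next, $1-w_1=O(\varepsilon^2)$, all gains are $O(1)$, and the gain of the active leaf is $\asymp1$. Thus
$$z_1^+\asymp1,\qquad z_0^+\asymp z_2^+\asymp b,\qquad \chi^+\asymp\frac1{b\varepsilon}=b^{-\nu\Theta/\gamma}.$$
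This is a state of order $\log b$ satisfying (13).

*Proof of (b).* For the Star, (12) is not needed. All the cycles can be carried out, so $t,p\to0$ and $v$ converges to a number near 0. For fixed large $b$, the estimates on the state after the initial step persist, with slightly larger constants, under small changes of the initial guess. This gives an open set.

*Proof of (a).* We select the initial $v$ so that (12) always holds. As it ranges over $[-\sqrt\varepsilon,\sqrt\varepsilon]$, the continuous function $v^+$ covers $[-1/b,1/b]$. Choose a closed subinterval $I_0$ that is mapped onto this interval.

Suppose that the value of $v$ at the start of cycle $j$ maps a closed interval $I_j$ onto $[-e^{-\Lambda_j},e^{-\Lambda_j}]$. The next value is continuous on $I_j$ and differs from it by $o(e^{-\Lambda_j})$. It therefore maps some closed interval $I_{j+1}\subset I_j$ onto $[-e^{-\Lambda_{j+1}},e^{-\Lambda_{j+1}}]$. For any point of $\bigcap_jI_j$, condition (12) holds in every cycle and $v,t,p\to0$.

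Finally, Lemma 2(c) shows that all steps after the initial one are strong Wolfe when $c_1<1-1/\alpha$. For the initial step, the ratio $D$ in the proof of that lemma has a limit of at least $1/(\alpha3^\nu)>1/2$. $\square$

Since $2/\sqrt3=1.1547\ldots$, Theorem 2 covers $\alpha=1.15$. The usual value $c_1=10^{-4}$ is then admissible. By the scaling in Section 2, part (a) also holds with $H_0=I$ if the gray levels of the Row are multiplied by a large constant.

## 5 Convergence above the Threshold

The diagonal entries in Theorem 1 stay away from zero. We now show that no failure of that kind is possible for $\alpha>4/3$, in any dimension and for any algebra. The proof adapts the trace estimate of Powell [14].

**Theorem 3** *Let $f:\mathbb R^n\to\mathbb R$ be convex and coercive, with a gradient that is Hölder continuous with exponent $\nu\in(1/3,1]$. Apply Algorithm 1 with any orthogonal $U$ and any steps satisfying (2). Assume that $B_k\succeq\beta I$ for all $k$ and some $\beta>0$, or use the floored method. Then either the method stops at a minimizer, or*
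$$\min_{j<k}\|\mathbf g_j\|=O\big(k^{-(3\nu-1)/(2+2\nu)}\big)\qquad\text{and}\qquad f(\mathbf u_k)\to\min f .$$

*Proof:* Let $G$ be the Hölder constant. Below, $c$ and $C$ are positive constants independent of $k$. Put
$$\delta_k=-\mathbf g_k^T\mathbf s_k,\qquad h_k=\mathbf g_k^TB_k^{-1}\mathbf g_k .$$
By (2), $\sum_k\delta_k<\infty$ and $\mathbf y_k^T\mathbf s_k\ge(1-c_2)\delta_k$. Also $\beta\|\mathbf s_k\|^2\le\mathbf s_k^TB_k\mathbf s_k=\delta_k^2/h_k$. Hence
$$(1-c_2)\delta_k\le G\|\mathbf s_k\|^{1+\nu}\le C\delta_k^{1+\nu}h_k^{-(1+\nu)/2},$$
which gives
$$\delta_k\ge c\,h_k^{(1+\nu)/(2\nu)}. \tag{14}$$

We recall the standard bound on $\mathbf y_k$. The convex function $r(\mathbf u)=f(\mathbf u)-\mathbf g_k^T\mathbf u$ is minimized at $\mathbf u_k$ and has gradient $\mathbf y_k$ at $\mathbf u_{k+1}$. Moving a distance $\tau$ from $\mathbf u_{k+1}$ in the direction $-\mathbf y_k$ shows that
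$$\tau\|\mathbf y_k\|-G\tau^{1+\nu}\le r(\mathbf u_{k+1})-r(\mathbf u_k)\le\mathbf y_k^T\mathbf s_k .$$
Taking $\tau^\nu=\|\mathbf y_k\|/(2G)$ yields $\|\mathbf y_k\|^{(1+\nu)/\nu}\le C\,\mathbf y_k^T\mathbf s_k$. Together with (14), this gives
$$\frac{\|\mathbf y_k\|^2}{\mathbf y_k^T\mathbf s_k}\le C\delta_k^{-(1-\nu)/(1+\nu)}\le Ch_k^{-q},\qquad q=\frac{1-\nu}{2\nu}<1 .$$

The projection preserves the trace, and the floor adds at most $n\beta$ to it. Therefore
$$0<\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+Ch_k^{-q}-\frac{\|\mathbf g_k\|^2}{h_k}+n\beta. \tag{15}$$

Let $a_k=\frac1k\sum_{j<k}h_j^{-1}$. Jensen's inequality, (14) and the summability of $\delta_j$ give
$$a_k^{-(1+\nu)/(2\nu)}\le\frac1k\sum_{j<k}h_j^{(1+\nu)/(2\nu)}\le\frac Ck .$$
Thus $a_k\ge ck^{2\nu/(1+\nu)}$. Summing (15) and using the concavity of $x\mapsto x^q$, we obtain
$$a_k\min_{j<k}\|\mathbf g_j\|^2\le Ca_k^q+C .$$
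Since $1-q=(3\nu-1)/(2\nu)$, the stated rate follows.

The iterates are bounded and $f$ is convex. So $f(\mathbf u_k)\to\min f$ along a subsequence on which the gradient tends to zero, and then along the whole sequence by monotonicity. $\square$

**Corollary 1** *Fix $\beta>0$ and $c_1,c_2$ as in (2), and apply the floored diagonal method to (1).*

*(a) If $4/3<\alpha<2$, it converges to the minimizer for every image with an uncorrupted pixel, all initial data and all Wolfe steps.*

*(b) If $1<\alpha<4/3$, it can converge to another point.*

*Proof:* Part (a) follows from Theorem 3, since $\mathcal F$ is strictly convex and coercive. Part (b) follows from Theorem 1, in which the floor is never active. $\square$

Inequality (14) with $B_k=I$ shows that steepest descent with Wolfe steps minimizes (1) for every $\alpha\in(1,2)$. The failures in Section 4 are thus caused by the quasi-Newton update.

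## 6 Conclusions

The convergence theorem of [4] for NSLQN does not extend to the potential $|t|^\alpha$ over the whole range $1<\alpha<2$. The diagonal method can stall on a 3-by-3 image, with strong Wolfe steps when $\alpha<4/3$ and with exact line searches when $\alpha<2/\sqrt3$. With a floor on the eigenvalues, it always converges when $\alpha>4/3$.

Our initial data are constructed, and we make no claim about how often the method stalls when started from the output of a median filter. The endpoint $\alpha=4/3$ remains open. So does the unmodified method for $4/3<\alpha<2$, where Theorem 3 shows that a failure would require the smallest eigenvalue of $B_k$ to approach zero along a subsequence.
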